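# Fairness from a Single Merit List: Optimal Group-Blind Scores for Rank Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Quotas in hiring and admissions are often applied to a merit list that was drawn up without reference to the protected groups. The best known algorithms for fair rank aggregation under the Spearman footrule work differently: they optimize over the votes and the quotas together. For an arbitrary number of groups this gives a 2-approximation (Chakraborty et al., ICML'26), whereas aggregating first and enforcing the quotas afterwards is only known to give 3. We ask how good one list can be for all groups, quotas and cutoffs at once.

We answer this for two ways of using the list. First, suppose the list fixes the order within every group. We show that sorting the candidates by average rank, after discarding the best and worst *quarter* of each candidate's ranks, gives a 2-approximation in near-linear time, and that no deterministic list does better. Second, suppose the list only decides who enters the top $k$, and the votes then decide the order. Discarding the best and worst *sixth* now gives a $5/3$-approximation, and no rule that scores each candidate from its own ranks does better. Thus the factor 2 can be beaten by a procedure in which no step reads both the votes and the groups.

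## 1. Introduction

In *rank aggregation*, several voters rank the same candidates, and the task is to find a ranking at small total distance from theirs. A standard choice of distance is the *Spearman footrule*, the $L_1$ distance between rank vectors. Under this distance an optimal consensus is a minimum cost perfect matching (Dwork et al., 2001).

In *fair rank aggregation* (Wei et al., 2022; Chakraborty et al., 2022), the candidates belong to groups, and each group has a lower and an upper quota in the top $k$ positions. The problem is NP-hard when the number of groups is part of the input (Chakraborty et al., 2026b). The best published factor for that case is 2, due to Chakraborty, Mazumdar, Saha and Yan (2026a). They find a fair top-$k$ list by a linear program that combines the votes with the quotas, and they complete it by a matching.

Many institutions cannot proceed in this way. The panel that collects the assessments may be forbidden to see protected attributes. The number of seats may be settled later, and one examination may serve many employers, each with its own quotas. The panel then publishes a single *merit list*, and each employer goes down the list, passing over a candidate only when a quota forces it to.

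The obvious list to publish is an optimal consensus. As Chakraborty et al. (2026a) point out, this guarantees only a factor of 3. But the published list need not be a good consensus itself. This leads to our question: *which list should be published if it has to serve every fairness constraint, and what factor does it guarantee?*

**Our Contribution.** The answer is a trimmed mean of the ranks, and the amount to trim depends on how the list is used. We first consider the case where the list determines the order within each group.

**Theorem 1.1 (Informal).** *Sort the candidates by the $1/4$-trimmed mean of their ranks. For every choice of groups, quotas and $k$, one greedy pass over this list gives a 2-approximate fair aggregate ranking. No deterministic list guarantees a smaller factor when the output must follow the list within each group.*

This attains the factor of Chakraborty et al. (2026a) in near-linear time and without giving the aggregator any information about the constraint. For every $k'\ge k$, the first $k'$ positions of the same output are 2-approximate for their $k$-fair top-$k'$ problem, which they treat for $k'=k$ and $k'=d$.

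If the scores are published along with the list, the factor 2 extends to quotas on every prefix and to voters who submit only top lists. The previous factor for these settings was 3, unless the numbers of groups and constrained prefixes are both constant (Chakraborty et al., 2026b). Our lower bound also shows that the factor 3 is tight for an optimal consensus.

Our main result concerns the case where the list is used only to select. The votes are consulted again to order the selected candidates and the remaining ones.

**Theorem 1.2 (Informal).** *Sort the candidates by the $1/6$-trimmed mean of their ranks. For every choice of groups, quotas and $k$, selecting the top $k$ greedily from this list and completing by matchings gives a $5/3$-approximate fair aggregate ranking. No rule that scores each candidate from its own ranks guarantees a smaller factor.*

To prove the upper bound, we start from an optimal ranking and redistribute the candidates on which the two selections disagree. We do so by a fractional assignment that depends on both their scores and the individual votes. We then compare costs threshold by threshold, using correction terms whose integrals are nonpositive because of the trimming. The lower bound needs no continuity, monotonicity or invariance assumption on the scores.

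For lists that do not come from such scores, we do not determine the best factor with completion, but we show that it is at least $3/2$. Appendix A records a by-product of our notation: a group-aware algorithm of Chakraborty et al. (2026a), analyzed there as a 2-approximation, has factor at most $3/2$.

**Related Works.** Chakraborty, Le and Yan (2026b) give a randomized exact algorithm for constantly many groups and prefixes, and an additive approximation for arbitrarily many groups. Both use the votes and groups together.

The closest precedent for our second procedure concerns the Kendall-tau distance. There, Chakraborty et al. (2025) select greedily by weighted in-degree, which is the Borda order, then aggregate the two sides separately, and obtain $2+\varepsilon$. Ando and Yokoi (2026) extend this to matroids. They also show that greedy repair of a single ranking is minimal in the Bruhat order, and Lemma 3.3 below is a simple instance of that principle.

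Without fairness constraints, Fagin et al. (2004) show that sorting by median rank gives factor 2 for full rankings and 3 for top-$k$ lists. Lemma 3.2 is a close relative of the randomized factor-2 rules for voting on a line of Feldman et al. (2016) and Anshelevich and Postl (2017). It uses a random percentile, as Feldman et al. do, and then replaces it by its expectation. The balance between leftward and rightward displacement is used by Mathieu and Mauras (2020) and by Chakraborty et al. (2026a). From the latter we also take the idea of leaving the commonly placed candidates at their optimal positions when analyzing a completion.

## 2. Preliminaries

**Notations.** A ranking $\pi$ of the candidates $[d]$ gives candidate $i$ the rank $\pi(i)$, and $\mathrm{Top}_t(\pi)=\{i:\pi(i)\le t\}$. The input is a multiset $S$ of $n$ rankings. Probabilities and expectations over $\pi$ refer to a uniformly random member of $S$.

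**Distance metric.** For any vector $x\in\mathbb R^d$ let
$$\mathrm{Obj}(x)=\mathbb E\,\|\pi-x\|_1 .$$
For a ranking this is the usual footrule objective divided by $n$. A top-$k'$ list is identified with the vector that gives every unlisted candidate the rank $k'+1$.

For real $t$, put $p_i(t)=\Pr[\pi(i)>t]$. For any two rankings $\sigma$ and $\pi$, as many candidates satisfy $\sigma(i)\le t<\pi(i)$ as satisfy $\pi(i)\le t<\sigma(i)$. Hence
$$c_\sigma(t):=\sum_{i:\,\sigma(i)\le t}p_i(t)=\sum_{i:\,\sigma(i)>t}\bigl(1-p_i(t)\bigr),\qquad \mathrm{Obj}(\sigma)=2\int c_\sigma(t)\,dt. \tag{1}$$
Integrals without limits are over $\mathbb R$.

**Fair Rank Aggregation.** The candidates are partitioned into groups $G_1,\dots,G_g$ with parameters $\alpha_j,\beta_j\in[0,1]$. A *shortlist* is a set $L$ of $k$ candidates. It is *fair* if $\lfloor\alpha_jk\rfloor\le|L\cap G_j|\le\lceil\beta_jk\rceil$ for all $j$. We assume that a fair shortlist exists.

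A ranking, or a top-$k'$ list with $k'\ge k$, is fair if its first $k$ candidates form a fair shortlist. We write $\mathrm{OPT}$ for the minimum objective value of a fair ranking.

**Definition 2.1 (Merit List).** A *merit list* is a ranking computed deterministically from $S$ alone. A ranking *respects* a list if it orders every group as the list does. A *scoring rule* assigns, for each $n$ and $d$, a real score to every multiset of $n$ ranks. Its merit list sorts the candidates by nondecreasing score, breaking ties by a fixed order on their names.

**Definition 2.2 (Trimmed Mean).** Let $0<\gamma<1/2$. Give each of the $n$ ranks of candidate $i$ weight $1/n$, and remove weight $\gamma$ from each end, splitting a rank if necessary. The *$\gamma$-trimmed mean* $m_i$ is the weighted average of what remains.

Equivalently, $m_i=\mathbb E Z_i$, where $\Pr[Z_i>t]=q(p_i(t))$ and
$$q(p)=\min\Bigl\{1,\ \max\Bigl\{0,\ \frac{p-\gamma}{1-2\gamma}\Bigr\}\Bigr\}.$$
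In particular,
$$q(1-p)=1-q(p),\qquad \int\bigl(\mathbb 1_{m_i>t}-q(p_i(t))\bigr)\,dt=0. \tag{2}$$
Using linear-time selection, the scores and the list take $O(nd+d\log d)$ time to compute.

**Greedy selection.** The *greedy shortlist* of a list $\rho$ is built by scanning $\rho$ and accepting a candidate whenever the enlarged set is contained in some fair shortlist. A set $X$ passes this test exactly when it meets all upper quotas and $\sum_j\max\{|X\cap G_j|,\lfloor\alpha_jk\rfloor\}\le k$. So the scan takes $O(d)$ time.

The fair shortlists are the bases of a matroid, which gives the following standard fact.

**Proposition 2.3** (Gale, 1968; see Ando and Yokoi, 2026, Proposition 3 and Example 5). *Let $L$ be the greedy shortlist of $\rho$. Then $|L\cap P|\ge|L^*\cap P|$ for every fair shortlist $L^*$ and every prefix $P$ of $\rho$.*

The approximation factors in Theorems 3.1 and 4.1 use no other property of the constraint. They therefore hold for any matroid constraint on the top $k$.

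## 3. Fair Ranking from a Merit List

In this section, we show that one list gives the factor 2 for every constraint, with no further use of the votes.

**Theorem 3.1.** *For all groups, quotas and $k$, Algorithm 1 returns a fair ranking $\sigma$ with $\mathrm{Obj}(\sigma)\le2\,\mathrm{OPT}$ in time $O(nd+d\log d)$. For every $k'\ge k$, the first $k'$ positions of $\sigma$ form a 2-approximate fair top-$k'$ list.*

**Description of the algorithm.** The first step reads only the votes. The other two read only the list and the constraint.

> **Algorithm 1: Rank by the list**
> 1. Sort the candidates by their $1/4$-trimmed means $m_i$ to obtain $\rho$.
> 2. Compute the greedy shortlist $L$ of $\rho$.
> 3. Return $L$ in the order of $\rho$, followed by $[d]\setminus L$ in the order of $\rho$.

**Analysis of the algorithm.** We first show that passing through the score vector $m$ costs at most a factor of two, whatever the destination.

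**Lemma 3.2.** *For $\gamma=1/4$ and every $x\in\mathbb R^d$, we have $\mathrm{Obj}(m)+\|m-x\|_1\le2\,\mathrm{Obj}(x)$.*

*Proof.* Fix $i$, take $Z_i$ independent of $\pi$, and abbreviate $p=p_i(t)$ and $q=q(p)$. By Jensen's inequality,
$$\begin{aligned}\mathbb E|\pi(i)-m_i|+|m_i-x_i|&\le\mathbb E|\pi(i)-Z_i|+\mathbb E|Z_i-x_i|\\&=\int\bigl(p(1-q)+q(1-p)+|q-\mathbb 1_{x_i>t}|\bigr)\,dt.\end{aligned}$$
For $t\ge x_i$ the integrand is $p+2q(1-p)$, and we claim this is at most $2p$. If $p\le1/4$, then $q=0$. Otherwise $2q\le4p-1$, and $p-(4p-1)(1-p)=(2p-1)^2\ge0$.

For $t<x_i$, the same argument applied to $1-p$ and $1-q$ bounds the integrand by $2(1-p)$, by (2). So the integral is at most $2\int|p-\mathbb 1_{x_i>t}|\,dt=2\,\mathbb E|\pi(i)-x_i|$. Summing over $i$ proves the lemma. ∎

**Lemma 3.3.** *For every $k'\ge k$, the first $k'$ positions of $\sigma$ minimize $\|m-\tau\|_1$ over all fair top-$k'$ lists $\tau$.*

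*Proof.* Let $\sigma^*$ be any fair ranking, let $L^*=\mathrm{Top}_k(\sigma^*)$, and let $P$ be a prefix of $\rho$. For $t\in[d]$, Step 3 gives
$$|P\cap\mathrm{Top}_t(\sigma)|=\begin{cases}\min\{t,\ |P\cap L|\},&t\le k,\\ \min\{|P|,\ |P\cap L|+t-k\},&t\ge k.\end{cases}$$
The same expressions with $L^*$ in place of $L$ are upper bounds on $|P\cap\mathrm{Top}_t(\sigma^*)|$. By Proposition 2.3, therefore, $|P\triangle\mathrm{Top}_t(\sigma)|\le|P\triangle\mathrm{Top}_t(\sigma^*)|$.

Every fair top-$k'$ list $\tau$ is the beginning of a fair ranking $\sigma^*$, and
$$\|m-\tau\|_1=\int\bigl|\{i:m_i\le t\}\,\triangle\,\{i:\tau(i)\le t\}\bigr|\,dt. \tag{3}$$
The first set is a prefix of $\rho$. The second is $\mathrm{Top}_t(\sigma^*)$ for $t<k'+1$, and is $[d]$ otherwise. Thus $\sigma$ minimizes the integrand for every $t$. ∎

*Proof of Theorem 3.1.* Let $\tau$ consist of the first $k'$ positions of $\sigma$, and let $\tau^*$ be an optimal fair top-$k'$ list. The triangle inequality, Lemma 3.3 and Lemma 3.2 give
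$$\mathrm{Obj}(\tau)\le\mathrm{Obj}(m)+\|m-\tau\|_1\le\mathrm{Obj}(m)+\|m-\tau^*\|_1\le2\,\mathrm{Obj}(\tau^*). \tag{4}$$
The case $k'=d$ is the claim about full rankings. The running time was established in Section 2. ∎

**Quotas on every prefix.** Inequality (4) holds for any family of admissible outputs, provided we return a member closest to $m$. Moreover, Lemma 3.2 does not require the inputs to be permutations.

**Corollary 3.4.** *Suppose the inputs are rankings or top lists, and each group has integer lower and upper quotas on every prefix. If some ranking meets all quotas, a 2-approximate one can be found in polynomial time from $m$, the groups and the quotas alone.*

*Proof.* We find a closest admissible ranking by a flow of the kind used by Celis et al. (2018). Let $N_j(t)$ be the number of members of $G_j$ in the first $t$ positions. By (3), a ranking with these counts has distance at least
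$$\sum_j\sum_{t=1}^{d-1}\int_t^{t+1}\Bigl|N_j(t)-|\{i\in G_j:m_i\le s\}|\Bigr|\,ds$$
from $m$, with equality if it respects $\rho$. Each term is convex in $N_j(t)$.

Give group $j$ a directed path $(j,1),\dots,(j,d+1)$ whose last node has demand $|G_j|$. Position $t$ supplies one unit, which it may send to any node $(j,t)$. The arc leaving $(j,t)$ then carries $N_j(t)$. Give this arc the corresponding quotas as bounds and the corresponding term as its cost. An integral minimum convex cost flow, which is computable in polynomial time, gives the best counts. ∎

## 4. Improved Approximation by Completing the Shortlist

In this section, we let the votes determine the order once the shortlist is chosen, and we prove our main result.

**Theorem 4.1.** *For all groups, quotas and $k$, Algorithm 2 returns a fair ranking of objective value at most $\frac53\,\mathrm{OPT}$ in time $O(nd^2+d^3)$.*

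**Description of the algorithm.** Only Step 2 reads the groups, and it does not read the votes.

> **Algorithm 2: Select by the list, then complete**
> 1. Sort the candidates by their $1/6$-trimmed means $m_i$ to obtain $\rho$.
> 2. Compute the greedy shortlist $L$ of $\rho$.
> 3. Match $L$ to positions $1,\dots,k$ and $[d]\setminus L$ to positions $k+1,\dots,d$ at minimum cost, where placing $i$ at $j$ costs $\mathbb E|\pi(i)-j|$.

**Analysis of the algorithm.** Throughout this section $\gamma=1/6$, so $q(p)=(6p-1)/4$ on $[\frac16,\frac56]$. Define two nonnegative functions on $[0,1]$:
$$\psi(p)=\max\Bigl\{1-\tfrac43p,\ \ \tfrac59-\tfrac23p,\ \ 0\Bigr\},\qquad \varphi(p)=\min\Bigl\{\tfrac13p+\tfrac34p^2,\ \ \tfrac23p,\ \ \tfrac49\Bigr\}.$$
Write $z_i(t)=\mathbb 1_{m_i>t}$. Each candidate has two correction terms:
$$f_i(t)=\begin{cases}\psi(p_i(t)),&z_i(t)=1,\\-\varphi(p_i(t)),&z_i(t)=0,\end{cases}\qquad \bar f_i(t)=\begin{cases}-\varphi(1-p_i(t)),&z_i(t)=1,\\ \psi(1-p_i(t)),&z_i(t)=0.\end{cases}$$
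Both vanish outside $[1,d]$.

We will use the symmetry of *reversal*, which replaces each rank, score and threshold $r$ by $d+1-r$. At all but finitely many thresholds, reversal replaces $p_i$ by $1-p_i$ and $z_i$ by $1-z_i$. It therefore exchanges $f_i$ with $\bar f_i$, and by (1) it preserves $c_\sigma$.

**Lemma 4.2.** *For every candidate $i$, we have $\int f_i(t)\,dt\le0$ and $\int\bar f_i(t)\,dt\le0$.*

*Proof.* Consider the continuous nonincreasing function
$$h(p)=\begin{cases}1-\frac43p,&0\le p\le\frac16,\\[2pt] \dfrac{4(3-4p)}{3(5-6p)},&\frac16\le p\le\frac23,\\[6pt] \frac49,&\frac23\le p\le1.\end{cases}$$
Substitution gives $\psi=h\cdot(1-q)$. We claim that $hq\le\varphi$.

For $p\le\frac16$ we have $q=0$, and for $p\ge\frac23$ we have $hq\le\frac49=\varphi$. In between,
$$\tfrac23p-h(p)q(p)=\frac{(1-2p)^2}{5-6p}\ge0,$$
so $hq\le\frac23p\le\frac49$. Since $\frac23p-(\frac13p+\frac34p^2)=\frac1{12}p(4-9p)$, it remains to check that
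$$p(5-6p)(4-9p)\le12(1-2p)^2 .$$
This holds because $0\le p(5-6p)\le\frac{25}{24}$, because $\frac{81}{8}(1-2p)^2-(4-9p)=\frac18(18p-7)^2\ge0$, and because $\frac{25}{24}\cdot\frac{81}{8}<12$.

The two relations give $f_i(t)\le h(p_i(t))\bigl(z_i(t)-q(p_i(t))\bigr)$. The first factor is nondecreasing in $t$. The second is nonnegative for $t<m_i$ and nonpositive for $t\ge m_i$. Consequently
$$f_i(t)\le h(p_i(m_i))\bigl(z_i(t)-q(p_i(t))\bigr),$$
and the right side integrates to zero by (2). The bound for $\bar f_i$ follows by reversal. ∎

**A random completion.** Let $\sigma^*$ be an optimal fair ranking with shortlist $L^*$. Put $A=L^*\setminus L$ and $B=L\setminus L^*$, so that $|A|=|B|$. Applying Proposition 2.3 to the prefix $\{i:m_i\le t\}$ gives
$$\sum_{b\in B}z_b(t)\le\sum_{a\in A}z_a(t)\qquad\text{for all }t. \tag{5}$$

For the analysis, we build a random ranking $\tilde\sigma$ with shortlist $L$. Candidates outside $A\cup B$ keep their positions in $\sigma^*$.

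Make $4n$ copies of each $a\in A$. Give $n$ of them the key $m_a$, and for each voter $\pi$ give three of them the key $\max\{m_a,\pi(a)\}$. Also make $4n$ copies of each position in $\sigma^*(B)$. Match the candidate copies, sorted by key, to the position copies, sorted by position. Giving each copy weight $1/(4n)$ yields a fractional perfect matching of $A$ to $\sigma^*(B)$.

Match $B$ to $\sigma^*(A)$ in the same way, using the keys $m_b$ and $\min\{m_b,\pi(b)\}$. By the Birkhoff–von Neumann theorem, these fractional matchings are the marginals of random perfect matchings, which define $\tilde\sigma$.

**Lemma 4.3.** *For all but finitely many $t$,*
$$\mathbb E\,c_{\tilde\sigma}(t)-c_{\sigma^*}(t)\le\tfrac23\,c_{\sigma^*}(t)+\sum_{a\in A}f_a(t)+\sum_{b\in B}\bar f_b(t).$$

*Proof.* Reversal, with each shortlist replaced by its complement, exchanges $A$ with $B$. It preserves (5), the construction and the claimed inequality. So we may assume $t>k+\frac12$. We omit $t$ from the notation.

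Let $B^+=\{b\in B:\sigma^*(b)>t\}$, let $r_b=1-p_b$, and let $x_a=\Pr[\tilde\sigma(a)>t]$. Then $\sum_{a\in A}x_a=|B^+|$. By (1), the left side of the claim equals
$$\Delta:=\sum_{b\in B^+}p_b-\sum_{a\in A}x_ap_a .$$
The two expressions in (1) also give
$$c_{\sigma^*}\ge\sum_{a\in A}p_a,\qquad c_{\sigma^*}\ge\sum_{b\in B^+}r_b. \tag{6}$$

Let $y_a$ be the fraction of the copies of $a$ whose key exceeds $t$. Thus $y_a=1$ if $z_a=1$, and $y_a=\frac34p_a$ if $z_a=0$. The copies with key greater than $t$ form a suffix of the sorted order, and so do the copies placed after $t$. One suffix contains the other, which leaves two cases.

*Case 1: $x_a\ge y_a$ for all $a\in A$.* We claim that
$$\begin{aligned}-x_ap_a-f_a&\le\tfrac13p_a-z_a&&(a\in A),\\ p_b-\bar f_b&\le\tfrac13r_b+z_b&&(b\in B^+),\\ -\bar f_b&\le z_b&&(b\in B\setminus B^+).\end{aligned}$$
Each inequality follows from the entry below that matches the candidate's value of $z$. Every entry is immediate from the definitions of $\psi$ and $\varphi$.

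| Candidate | $z=1$ | $z=0$ |
|---|---|---|
| $A$ | $\psi(p)\ge1-\frac43p$ | $\varphi(p)\le\frac13p+\frac34p^2$ |
| $B^+$ | $\varphi(r)\le\frac43r$ | $\psi(r)\ge1-\frac43r$ |
| $B\setminus B^+$ | $\varphi(r)\le1$ | $\psi(r)\ge0$ |

Summing the inequalities and using (5) and (6), we get
$$\Delta-\sum_Af_a-\sum_B\bar f_b\le\tfrac13\sum_Ap_a+\tfrac13\sum_{B^+}r_b\le\tfrac23\,c_{\sigma^*}.$$

*Case 2: $x_a\le y_a$ for all $a\in A$.* Since $\sum_Ax_a=|B^+|$, we can write
$$\Delta=\sum_{B^+}\bigl(p_b-\tfrac49\bigr)+\sum_Ax_a\bigl(\tfrac49-p_a\bigr).$$
This time we claim that
$$\begin{aligned}x_a\bigl(\tfrac49-p_a\bigr)-f_a&\le\tfrac23p_a-\tfrac59z_a&&(a\in A),\\ p_b-\tfrac49-\bar f_b&\le\tfrac59z_b&&(b\in B^+),\\ -\bar f_b&\le\tfrac59z_b&&(b\in B\setminus B^+).\end{aligned}$$
The first inequality is linear in $x_a$, so it suffices to check it at $x_a=0$ and $x_a=y_a$. The required facts are again immediate.

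| Candidate | $z=1$ | $z=0$ |
|---|---|---|
| $A$, with $x_a=0$ | $\psi(p)\ge\frac59-\frac23p$ | $\varphi(p)\le\frac23p$ |
| $A$, with $x_a=y_a$ | $\psi(p)\ge1-\frac53p$ | $\varphi(p)\le\frac13p+\frac34p^2$ |
| $B^+$ | $\varphi(r)\le r$ | $\psi(r)\ge\frac59-r$ |
| $B\setminus B^+$ | $\varphi(r)\le\frac59$ | $\psi(r)\ge0$ |

Summing and using (5) and (6) gives $\Delta-\sum_Af_a-\sum_B\bar f_b\le\frac23\sum_Ap_a\le\frac23c_{\sigma^*}$. ∎

*Proof of Theorem 4.1.* Integrate Lemma 4.3 over $t$, and apply Lemma 4.2 and (1). This gives $\mathbb E\,\mathrm{Obj}(\tilde\sigma)\le\frac53\mathrm{OPT}$. Every outcome of $\tilde\sigma$ has shortlist $L$, and Step 3 finds the best ranking with that shortlist. The output is fair because $L$ is. Computing the costs takes $O(nd^2)$ time, and the two matchings take $O(d^3)$. ∎

## 5. Lower Bounds

In this section, we show that both factors are optimal in their respective settings. The bounds hold regardless of running time.

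**Rankings that respect the list.** The first bound applies even if the step that enforces the quotas may also read the votes.

**Theorem 5.1.** *For every $d\ge4$ there is an input with two voters and unconstrained optimum $D=d-1$ that has the following property. For every list $\rho$, some constraint with $k=1$ and at most two groups has $\mathrm{OPT}=D$, while every fair ranking $\sigma$ that respects $\rho$ satisfies*
$$\mathrm{Obj}(\rho)+\mathrm{Obj}(\sigma)\ge4D-4.$$

With a single group, the only ranking that respects $\rho$ is $\rho$ itself. Hence every list loses a factor of at least $2-2/D$ on some constraint. An optimal consensus loses at least $3-4/D$.

*Proof.* One voter submits the identity, and the other exchanges candidates $1$ and $d$. Call these two candidates *outer*, and let $I=\{2,\dots,d-1\}$ be the *inner* candidates. Each outer candidate costs $D/2$ in every position. So for any ranking $\sigma$,
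$$\mathrm{Obj}(\sigma)=D+\sum_{t=1}^{D}e_t(\sigma),\qquad e_t(\sigma):=\bigl|(\mathrm{Top}_t(\sigma)\cap I)\,\triangle\,\{2,\dots,t\}\bigr|.$$
We use two observations. By counting, $e_t(\sigma)\ge1$ unless $\mathrm{Top}_t(\sigma)$ contains exactly one outer candidate. By the triangle inequality, $e_t(\rho)+e_t(\sigma)$ is at least the number of inner candidates in $\mathrm{Top}_t(\rho)\triangle\mathrm{Top}_t(\sigma)$.

By symmetry, assume $y:=\rho(d)<x:=\rho(1)$. If $x-y\le2$, take a single group, so that $\sigma=\rho$. The first observation gives $\mathrm{Obj}(\rho)\ge2D-2$, as required.

Otherwise let $G_1=\{i:\rho(i)\ge x-1\}$, let $G_2$ be its complement, and reserve the first position for $G_1$. The identity is fair, so $\mathrm{OPT}=D$. A fair $\sigma$ that respects $\rho$ begins with the inner candidate $b=\rho^{-1}(x-1)$. We show that $e_t(\rho)+e_t(\sigma)\ge2$ for every $t\in[D]\setminus\{y,x-1\}$.

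- Let $t\le x-2$ and $t\ne y$. Then $b$ lies only in $\mathrm{Top}_t(\sigma)$, and the inner candidate $\rho^{-1}(t)$ lies only in $\mathrm{Top}_t(\rho)$. The second observation applies.
- Let $t\ge x$. Then $\mathrm{Top}_t(\rho)$ contains both outer candidates. Since $|G_2|=x-2$, the set $\mathrm{Top}_t(\sigma)$ contains candidate $1$. If it also contains $d$, the first observation applies to both rankings. If not, it misses the inner candidate $\rho^{-1}(y+1)$, which follows $d$ in $G_2$. It must then contain a candidate outside $\mathrm{Top}_t(\rho)$, necessarily an inner one. The second observation applies.

Summing over these $D-2$ thresholds proves the theorem. ∎

**Shortlists that are completed optimally.** We next match Theorem 4.1.

**Theorem 5.2.** *For every scoring rule and every $\varepsilon>0$, there is an instance with at most four groups on which every ranking that begins with the greedy shortlist has objective value at least $(\frac53-\varepsilon)\,\mathrm{OPT}$, where $\mathrm{OPT}>0$.*

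*Proof.* Fix $N\ge2$, and put $K=N!$ and $w=2KN$. Let $M$ be a large integer. Terms written $O(1)$ may depend on $N$ but not on $M$.

*Block inputs.* Divide the ranks into *blocks* $Q_0,\dots,Q_{N+2}$ of $w$ consecutive ranks each, with a *gap* of $M$ ranks between consecutive blocks. A reference ranking $\sigma^*$ gives each candidate a *home*. Every voter ranks the gap candidates at home.

The other candidates are placed according to $N$ *assignments*, each of which sends $w$ candidates to every block. Each assignment generates $w$ voters, who order every block by the $w$ cyclic shifts of a fixed order. The voters are not unanimous, so $\mathrm{OPT}>0$. A block candidate's multiset of ranks, and hence its score, depends only on how many assignments send it to each block. We choose the candidates' names, so we may resolve ties as we wish.

Let $s_\ell$ be the score of a candidate that is always in $Q_\ell$. Suppose first that $s_\ell\ge s_{\ell+1}$ for some $\ell$. Keep everyone in their home block and let $k=\max Q_\ell$. Form a group with quota one from one candidate of $Q_\ell$ and one of $Q_{\ell+1}$. Two more groups force all other candidates to the same side of $k$ as in $\sigma^*$.

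The greedy shortlist takes the candidate from $Q_{\ell+1}$, at cost at least $M$. On the other hand, $\sigma^*$ is fair and costs $O(1)$. So we may assume $s_0<\dots<s_{N+2}$.

*Choosing four blocks.* For $1\le\ell\le N+1$, let $s_\ell(j)$ be the score of a candidate sent to $Q_{\ell+1}$ by $j$ assignments and to $Q_{\ell-1}$ by the rest. Since $s_\ell(0)<s_\ell<s_\ell(N)$, some $j_\ell\in\{0,\dots,N-1\}$ satisfies
$$s_\ell(j_\ell)\le s_\ell\le s_\ell(j_\ell+1).$$
The $N+1$ numbers $j_\ell$ cannot be strictly increasing. Fix $\ell$ with $j_\ell\ge j_{\ell+1}$, and set $u=j_{\ell+1}+1$ and $v=N-j_\ell$. Then $u,v\in[N]$ and $u+v\le N+1$.

*The instance.* Only the following four sets of candidates ever leave their home blocks.

| Set | Size | Home | Moved to | Assignments that move each member |
|---|---|---|---|---|
| $X$ | $KN/u$ | $Q_\ell$ | $Q_{\ell+2}$ | $u$ |
| $U$ | $KN$ | $Q_{\ell+2}$ | $Q_{\ell+1}$ | $1$ |
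| $Y$ | $KN/v$ | $Q_{\ell+1}$ | $Q_{\ell-1}$ | $v$ |
| $V$ | $KN$ | $Q_{\ell-1}$ | $Q_\ell$ | $1$ |

Split each set into $N$ equal parts. The $j$-th part moves in the stated number of cyclically consecutive assignments, starting with the $j$-th. Each assignment then moves exactly $K$ members of each set, so every block keeps $w$ candidates.

Choose a set $X'$ of $|X|$ unmoved candidates in $Q_{\ell+1}$, and a set $Y'$ of $|Y|$ unmoved candidates in $Q_\ell$. This is possible because $|X|+|Y|\le w$. By the choice of $u$ and $v$, the list puts $X'$ before $X$ and $Y$ before $Y'$.

Let $k=\max Q_\ell$. Give the group $X\cup X'$ exactly $|X|$ seats and the group $Y\cup Y'$ exactly $|Y|$ seats. As before, two more groups force everyone else to the same side as in $\sigma^*$. Then $\sigma^*$ is fair, while the greedy shortlist contains $X'\cup Y$.

*The costs.* We have $c_{\sigma^*}(t)=K$ in the three gaps between $Q_{\ell-1}$ and $Q_{\ell+2}$, and $c_{\sigma^*}(t)=0$ in all other gaps. Thus $\mathrm{OPT}\le6KM+O(1)$.

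Now let $\sigma$ begin with the greedy shortlist. In the middle gap $t\ge k$, so
$$c_\sigma(t)\ge\sum_{i\in X'\cup Y}p_i(t)=\frac{KN}u+\frac{KN}v-K\ge K\Bigl(\frac{4N}{N+1}-1\Bigr)\ge K\Bigl(3-\frac4N\Bigr).$$

In the gap just before $Q_{\ell+2}$, the candidates with $p_i(t)=1$ are those outside $U$ with $\sigma^*(i)>t$, together with the $K$ members of $X$ if $u=N$. Every other candidate has $1-p_i(t)\ge1/N$, and any ranking places at least $KN-K$ of these after $t$. Hence $c_\sigma(t)\ge K(1-1/N)$. By symmetry, the same bound holds in the gap just after $Q_{\ell-1}$.

Therefore $\mathrm{Obj}(\sigma)\ge2KM(5-6/N)$. Taking first $N$ and then $M$ large proves the theorem. ∎

**Proposition 5.3.** *No merit list, whether or not it comes from a scoring rule, guarantees a factor below $3/2$ with greedy selection and optimal completion.*

*Proof.* Take the votes $(1,2,3)$ and $(3,2,1)$, and give the group $\{1,2\}$ exactly one seat. Choose $k=1$ if the list puts $2$ before $1$, and $k=2$ otherwise. In both cases one of the votes is fair and has objective value 2. The greedy shortlist forces candidate $2$ out of the middle position, which gives objective value 3. ∎

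## 6. Conclusion and Future Work

Under the Spearman footrule, the votes can be turned into a merit list before the groups, the quotas or the number of seats are known. If the list fixes the order within groups, the best factor is exactly 2, and trimming a quarter attains it. If the list only selects, the best factor of a scoring rule is exactly $5/3$, and trimming a sixth attains it.

For arbitrary lists with completion, the best factor lies between $3/2$ and $5/3$, and determining it remains open. Our lower bounds concern deterministic lists, so a randomized list may do better. It would also be interesting to find the corresponding constants for the Kendall-tau distance, and to evaluate the two trimmed means on real data.

## A. Selection with Access to the Groups

The *leftward displacement* of candidate $i$ at position $j$ is
$$\mathbb E\max\{\pi(i)-j,0\}=\int_j^\infty p_i(t)\,dt.$$
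By (1), the leftward displacements in a ranking sum to half its objective value.

Chakraborty et al. (2026a) compute a ranking $\sigma_1$ by choosing a fair top-$k$ list of minimum total leftward displacement and completing it optimally. The reversed procedure, which begins with the bottom $d-k$ positions, gives a ranking $\sigma_2$. Their Algorithm 3 returns the better of the two.

**Proposition A.1.** $\min\{\mathrm{Obj}(\sigma_1),\mathrm{Obj}(\sigma_2)\}\le\frac32\,\mathrm{OPT}$.

*Proof.* Let $\sigma^*$ be an optimal fair ranking, and let $L$ and $L^*$ be the shortlists of $\sigma_1$ and $\sigma^*$. The leftward displacement of $L$ in $\sigma_1$ is at most that of $L^*$ in $\sigma^*$.

As in their analysis, consider a completion that leaves the candidates outside $L\cup L^*$ at their positions in $\sigma^*$. The members of $L^*\setminus L$ receive positions at least $k+1$. Their total leftward displacement is therefore at most
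$$\int_{k+1}^\infty\sum_{a\in L^*}p_a(t)\,dt\le\int_{k+1}^\infty c_{\sigma^*}(t)\,dt.$$
This argument and its reversal give
$$\mathrm{Obj}(\sigma_1)\le\mathrm{OPT}+2\int_{k+1}^{\infty}c_{\sigma^*}(t)\,dt,\qquad \mathrm{Obj}(\sigma_2)\le\mathrm{OPT}+2\int_{-\infty}^{k}c_{\sigma^*}(t)\,dt.$$
The two ranges of integration are disjoint, so (1) yields $\mathrm{Obj}(\sigma_1)+\mathrm{Obj}(\sigma_2)\le3\,\mathrm{OPT}$. ∎
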